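# The Price of Amnesia: Optimal Sample Bounds for Learning Probabilistic Suffix Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to learn a Markov process with variable memory length. Ron, Singer and Tishby proved that a Probabilistic Suffix Automaton (PSA) can be learned to KL-divergence $\epsilon$ per symbol from a sample of polynomial size. We give an efficient algorithm that learns a PSA with $n$ states over $k$ symbols from $O(nk/\epsilon)$ independent strings, whatever its memory length, and we show that this bound is optimal. We then consider learning from a single string. For a fixed alphabet and a wide range of the parameters, the length that is necessary and sufficient is $\Theta(nt/(\epsilon\log n))$, where $t$ is the relaxation time of the target. Dependence therefore costs a factor of $t/\log n$, and not the customary factor of $t$. No lower bound on the transition probabilities or on the stationary probabilities is assumed.

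## 1. Introduction

In text and in biological sequences, the amount of history that matters for the next symbol changes from one position to another. A Markov chain of fixed order must provide for the longest relevant history everywhere, and so has exponentially many states. A *Probabilistic Suffix Automaton* (PSA) keeps a long history only where it is needed. One hopes that the data needed to learn it shrink in proportion.

Ron, Singer and Tishby [13] proved that PSAs are efficiently learnable. Let the target have at most $n$ states, memory length at most $L$, and $k$ symbols. With probability $1-\delta$, their algorithm finds a prediction suffix tree whose KL-divergence per symbol from the target is at most $\epsilon$, on strings of every length. Up to logarithms, their proof uses
$$n^2k^2L^4/\epsilon^4+nk^3L^6/\epsilon^6$$
independent strings. For a single string their bound is cubic in $n$ and linear in $1/\delta$. It also contains an inverse spectral gap which is infinite for every full Markov chain of order at least two.

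Our main result is that the same guarantee can be obtained in polynomial time from
$$O\Big(\frac{nk}{\epsilon}\log\frac2\delta\Big)$$
independent strings, or from a single string of length
$$O\Big(\frac{nk}{\epsilon}\Big(1+\frac{t+L}{\max\{1,\log_k(n/L)\}}\Big)\log\frac2\delta\Big).$$
Here $t$ is the relaxation time of the target. It is always finite, and is at most a constant times either the inverse gap of [13] or the mixing time. The algorithm does not need to know it.

We prove matching lower bounds for constant $\delta$. The first bound cannot be improved as a function of $n$, $k$ and $\epsilon$. For the second, suppose that $k$ is fixed, that $\epsilon$ is small but at least inverse polynomial in $n$, and that $C\log(n/\epsilon)\le L\le\min\{t,n^{0.9}\}$ for a suitable constant $C$. Then the optimal length of a single string is
$$\Theta\Big(\frac{nt}{\epsilon\log n}\Big).$$
Keeping one observation every $t$ symbols is thus wasteful. When $t$ and $L$ are both of order $\log n$, one symbol of a long string is worth as much as a whole independent string.

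The gain of $\log n$ has a simple source. Few strings have a short period, so most contexts cannot recur quickly, however slowly the target mixes. To profit from this we need an analysis that charges each context only for its own fluctuations and loses no logarithm elsewhere. The difficulty is that the KL-divergence is unbounded, so a rare context missed by the sample can be very expensive. Our algorithm selects a tree, but lets its predictions descend below that tree with geometrically decreasing probability. We show that the loss of this descent is a sum of terms, one for each node. Each term is bounded above, has second moment controlled by its mean, and does not depend on which tree was selected.

Some questions remain. We do not claim that the dependence on $\delta$ is optimal, nor that the single string bound is optimal outside the range above. Also, our hypothesis has polynomial size but may exceed the $kLn$ nodes guaranteed in [13]. A compact version has $O(kLn\log(2/\delta))$ nodes, at the price of replacing the factor $nk$ by $n(k+\log(1/\epsilon))$.

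### 1.1. Related Work

Context trees originate with Rissanen [12]. Context tree weighting [16] mixes all prunings of a tree and bounds the cumulative loss on the observed string. Apostolico and Bejerano [2] improved the running time of the algorithm of [13] to linear.

The closest results for independent samples are due to Catoni [4] and Vert [15]. They aggregate context trees and bound the expected KL risk by the order of the number of parameters divided by the sample size. For fully branching trees, this already gives the rate $nk/\epsilon$ for predicting from a context of full length. However, the tree of an $n$-state PSA may have order $nL$ nodes, and the model of [13] requires accuracy at all lengths at once. Our first bound covers both points. For a known partition of the contexts, Louati [10] gives sharp bounds, including the dependence on $\delta$.

The closest work on a single string is that of Garivier and Lerasle [6]. They prove KL oracle inequalities for penalized context trees under mixing assumptions. Their bounds contain a logarithm of the sample size and depend on the smallest positive transition probability. Chains with a known state set are studied in [9] and [17]. Skórski [14] obtains sharp entrywise bounds for binary chains of full order with bounded bias. Mixing assumptions can be avoided if one only predicts the continuation of the observed string [8], or if one uses a Rényi divergence rate as the loss [11]. Our lower bound shows that they cannot be avoided here. We know of no earlier upper or lower bound of order $nt/(\epsilon\log n)$.

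Several of our tools are standard. These are penalized pruning by dynamic programming [5], the Kraft inequality argument of [3], mixtures along a context path [16], the link between periods and overlapping occurrences of a word [7], the median trick, and the operator bound used for walks on expanders [1].

### 1.2. Overview of the Paper

Sections 2 and 3 define the automata and the learning model. Section 4 shows how a sample yields a tree that approximates the target with $O(n)$ nodes. Section 5 describes the algorithm, Section 6 analyzes it, and Section 7 proves the lower bounds. The combinatorial details and the more routine estimates are in Appendices A and B.

## 2. Preliminaries

### 2.1. Basic Definitions and Notations

Let $\Sigma$ be an alphabet of size $k\ge2$, and let $L\ge1$. A *context* is a string in $\Sigma^L$. For $s\in\Sigma^{\le L}$, let $[s]$ be the set of contexts with suffix $s$. We use the conventions $0/0=0$ and $0\ln0=0$. All constants in $O(\cdot)$ below are absolute.

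We write $D(\cdot\|\cdot)$ for the KL-divergence in nats. For $a,b\ge0$ let $d(a,b)=a\ln(a/b)-a+b$. This function is jointly convex, increases as $b$ moves away from $a$, and satisfies
$$\frac{(a-b)^2}{2(a+b)}\le d(a,b)\le\frac{(a-b)^2}{b}.\tag{1}$$
For nonnegative vectors $a,b$ with coordinate sums $|a|,|b|$,
$$\sum_\sigma d(a_\sigma,b_\sigma)=|a|\,D\Big(\frac a{|a|}\Big\|\frac b{|b|}\Big)+d(|a|,|b|).\tag{2}$$
We also use the elementary inequality
$$\phi(z):=z-1+e^{-z}\ge\frac{z^2}{2+\max\{z,0\}}.\tag{3}$$

### 2.2. Probabilistic Suffix Automata and Prediction Suffix Trees

An *$L$-PSA* $M=(Q,\Sigma,\tau,\gamma,\pi)$ has as its states a set $Q\subseteq\Sigma^{\le L}$ in which no string is a suffix of another. In state $q$ it emits $\sigma$ with probability $\gamma(q,\sigma)$ and moves to a state $\tau(q,\sigma)$ that is a suffix of $q\sigma$. Transitions of probability zero are absent. As in [13], the state graph is strongly connected and aperiodic, and the initial distribution $\pi$ is stationary. Once $L$ symbols have been emitted, the last $L$ symbols determine the state.

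An *example* $(x,\sigma)$ is a context together with the symbol that follows it. Let $P$ be its distribution under $M$, and let $Pf$ be the mean of a function $f(x,\sigma)$. For a set $v$ of contexts, write $P(v)$ and $P(v,\sigma)$ for the corresponding probabilities, and let
$$p_v(\sigma)=P(v,\sigma)/P(v).$$
We abbreviate $P([s])$ and $p_{[s]}$ to $P(s)$ and $p_s$. Contexts and sets of probability zero are omitted from the analysis, and functions are set to zero on examples of probability zero. The sets $[q]$, $q\in Q$, are disjoint and have total probability one, and $p_x=\gamma(q,\cdot)$ for $x\in[q]$.

A *suffix tree* is a finite set of strings, closed under taking suffixes, in which each string $s$ has either all or none of its sons $\sigma s$. A *prediction suffix tree* (PST) attaches a distribution on $\Sigma$ to each node. It generates each symbol from the distribution at the longest node that is a suffix of the history.

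## 3. The Learning Model

Let $P_M^N$ and $P_T^N$ be the distributions of the first $N$ symbols generated by $M$ and by a PST $T$.

**Definition** ([13]). $T$ is **$\epsilon$-good** for $M$ if $D(P_M^N\|P_T^N)\le\epsilon N$ for every $N\ge1$.

The learner is given $L$, a bound $n\ge|Q|$, and $\epsilon,\delta\in(0,1)$. It receives either independent strings of length $L+1$, or one long string. It must output an $\epsilon$-good PST with probability at least $1-\delta$.

It is convenient to work with *predictors*. A predictor $A$ assigns a distribution $A_s$ on $\Sigma$ to each $s\in\Sigma^{\le L}$. Its *risk* is
$$\mathcal R(A)=\max_{0\le j\le L}\mathcal R_j(A),\qquad \mathcal R_j(A)=\sum_{s\in\Sigma^j}P(s)\,D(p_s\|A_s).$$
By stationarity and the chain rule, a PST of depth at most $L$ that computes a predictor of risk at most $\epsilon$ is $\epsilon$-good.

Let $R$ be the transition matrix on the states of $M$, and let $\Pi$ be the matrix all of whose rows equal $\pi$. With $\|\cdot\|$ the operator norm on $L^2(\pi)$, define the *relaxation time*
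$$t_M=\min\{t\ge1:\|R^t-\Pi\|\le1/2\}.$$
Then
$$\|R^g-\Pi\|\le2^{-\lfloor g/t_M\rfloor}.\tag{4}$$
By the Markov property, (4) also bounds the correlation between functions of two parts of the output that are separated by $g$ symbols.

The single string bound of [13] depends on $1/(1-\lambda_2)$, where $\lambda_2=\|R-\Pi\|^2$ is the second eigenvalue of $R$ times its time reversal. Since $R^g-\Pi=(R-\Pi)^g$, we have $t_M\le\lceil2/(1-\lambda_2)\rceil$. There is no converse. If $Q=\Sigma^L$ and $L\ge2$, then $R$ preserves the norm of every function of the oldest symbol of the state, so $\lambda_2=1$ (see also [14]).

Finally, the $L^2$ operator norm is at most the geometric mean of the $L^1$ and $L^\infty$ operator norms, and the $L^1$ norm of $R^t-\Pi$ is at most 2. Hence
$$t_M\le t\quad\text{if every row of }R^t\text{ is within total variation }1/16\text{ of }\pi.\tag{5}$$

## 4. Approximation of PSAs by Cell Trees

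The PST equivalent to $M$ may contain long paths without branching. To avoid paying for these paths, we use the sample to contract them.

Let $Z$ be a nonempty set of contexts of positive probability. A string is *seen* if it is a suffix of a member of $Z$. It is *branching* if at least two of its sons are seen. We *mark* the empty string, the branching strings, their seen sons, and the members of $Z$.

There are two kinds of *cells*. For each marked $u$, the set $[u]$ is a cell. For each marked $u\notin Z$, the *remainder* of $u$ is obtained from $[u]$ by deleting $[u']$ for every longer marked $u'$ with suffix $u$. If it is nonempty, it is also a cell. Both cells have the *label* $u$.

Ordered by inclusion, the cells form the *cell tree* $\mathcal T$. Each internal cell is partitioned by its children, of which there are at most $k$. Remainders are leaves. A *pruning* is a subtree that contains the root and contains all or none of the children of each of its cells. Its size is its number of cells. We denote by $\kappa(s)$ the smallest cell containing $[s]$.

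The following objects depend on $M$ and appear only in the analysis. For each state $q$ such that $Z$ meets $[q]$, let $u_q$ be the longest common suffix of $Z\cap[q]$. It is either branching or a member of $Z$, so $[u_q]$ is a cell, and $[u_q]\subseteq[q]$. The *core* $\mathcal C$ consists of the cells that are not strictly contained in any $[u_q]$. Let $Y$ be the set of contexts outside all the $[u_q]$.

THEOREM 1

1. *The core is a pruning with at most $7n$ cells. Its leaves are the cells $[u_q]$, together with remainders whose union is $Y$. If $h(x)$ is the leaf of the core containing $x$, then*
$$\sum_xP(x)\,D(p_x\|p_{h(x)})\le P(Y)\ln k.\tag{6}$$
2. *If $\kappa(s)$ is not a leaf of $\mathcal T$, then every context in $\kappa(s)\setminus[s]$ lies in the remainder child of $\kappa(s)$. In this case no other string of length $|s|$ has the same smallest cell.*
3. *We have $|\mathcal T|\le7|Z|$. For every pruning $T$ there is a suffix tree of depth at most $L$, with at most $1+kL|T|$ nodes, such that for each of its leaves $s$ the set $[s]$ lies in a leaf of $T$.*

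The proof is in Appendix A.

## 5. The Learning Algorithm

A *batch* is a sequence of $m$ examples. One run of the algorithm uses seven batches. Two build the cell tree, two provide preliminary estimates, one selects a pruning $\hat T$, and two provide the final estimates.

Let $\tilde P_i$ be the empirical distribution of batch $i$. The *smoothed estimate* of $p_v$ from batches $i$ and $i+1$ is the distribution proportional to
$$\tfrac12\big(\tilde P_i(v,\sigma)+\tilde P_{i+1}(v,\sigma)\big)+\eta .$$
For a distribution $a$ on $\Sigma$, let $\Lambda_v(a)=\sum_\sigma\tilde P_5(v,\sigma)\ln a(\sigma)$.

To predict after a string $s$, we walk down $\mathcal T$ from the root towards $\kappa(s)$. The walk stops if it reaches $\kappa(s)$. Before that, it always continues from an internal cell of $\hat T$, and it continues from any other cell with probability $\beta$. Let $\omega_s(v)$ be the probability that it stops at $v$.

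> **One run of Learn-by-Descent**
>
> 1. Build $\mathcal T$ from the set $Z$ of contexts in batches 1 and 2.
> 2. For each cell $v$, compute the smoothed estimate $a_v$ from batches 3 and 4.
> 3. Find a pruning $\hat T$ maximizing $\Lambda(T)-k\eta|T|$, where $\Lambda(T)=\sum_{v\text{ leaf of }T}\Lambda_v(a_v)$.
> 4. For each cell $v$, compute the smoothed estimate $\hat p_v$ from batches 6 and 7.
> 5. Return the predictor $A_s=\sum_v\omega_s(v)\,\hat p_v$.

Step 3 takes one bottom-up pass over $\mathcal T$. With $C_1$ a large absolute constant, the parameters are
$$\eta=\frac{\epsilon}{C_1nk},\qquad\beta=\frac1{2k}.$$

The *compact version* uses $\eta=\epsilon/(C_1n(k+\ln(1/\epsilon)))$ and $\beta=\epsilon/(8k)$. In Step 5 it returns
$$A'_s(\sigma)=\frac{\hat p_v(\sigma)+\beta}{1+k\beta},$$
where $v$ is the smallest cell of $\hat T$ containing $[s]$. If $|\hat T|>C_1n$, it returns the uniform predictor instead.

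The full algorithm performs $r$ runs, where $r$ is the least odd integer that is at least $\log_2(1/\delta)$. For each $s$ and $\sigma$ it takes the median of the $r$ predicted probabilities, and it then normalizes over $\sigma$.

Independent strings are divided into $7r$ equal batches. A single string is cut into $15r$ pieces of equal length $m+L$. Each run receives 15 consecutive pieces. Its seven even-numbered pieces supply $m$ consecutive examples each, and the other eight are left as gaps.

## 6. Analysis of the Learning Algorithm

THEOREM 2 *There is an absolute constant $C$ for which the following holds. Let $M$ be an $L$-PSA with at most $n$ states, let $\epsilon,\delta\in(0,1)$, and put*
$$N_0=C\,\frac{nk}{\epsilon}\ln\frac2\delta,\qquad \ell=\max\Big\{1,\Big\lfloor\tfrac13\log_k\frac n{L+1}\Big\rfloor\Big\}.$$
*Suppose that Learn-by-Descent receives either*

1. *at least $N_0$ independent strings of length $L+1$, or*
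2. *a single string of length at least $N_0\big(1+(t_M+L)/\ell\big)$.*

*Then with probability at least $1-\delta$ it outputs an $\epsilon$-good PST. It performs $O(k^2L\ln(2/\delta))$ arithmetic operations per string in the first case, and per symbol in the second.*

*The compact version has the same guarantees when $nk$ is replaced by $n(k+\ln(1/\epsilon))$ in $N_0$. Its PST always has $O(kLn\ln(2/\delta))$ nodes.*

We treat the two kinds of sample together, through the following property.

**Definition.** A random batch of $m$ examples, with empirical distribution $\tilde P$, is **steady** if $m\eta\ge1$ and the following hold.

1. Each example $(x_i,\sigma_i)$ has distribution $P$. Given $x_i$ and the earlier examples, $\sigma_i$ has distribution $p_{x_i}$.
2. There are numbers $\theta(s)\ge1$, for $s\in\Sigma^{\le L}$, with $\sum_s(\theta(s)^2-1)\le n$, such that every $f$ vanishing for $x\notin[s]$ satisfies
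$$\operatorname{Var}(\tilde Pf)\le\theta(s)\,\eta\,Pf^2.\tag{7}$$

LEMMA 1 *A batch of $m\ge1/\eta$ independent examples is steady. So is a batch of $m\ge5\lceil(t_M+L)/\ell\rceil/\eta$ consecutive examples from one string.*

In Lemmas 2–6 we consider one run on seven independent, identically distributed steady batches, with $\beta\le1/(2k)$. Write $\theta_v$ for the value of $\theta$ at the label of $v$. A string labels at most two cells, so
$$\sum_{v\in\mathcal T}(\theta_v^2-1)\le2n,\qquad\sum_{v\in\mathcal C}\theta_v^2\le9n.\tag{8}$$
Let $\Lambda_v^*=\max_a\Lambda_v(a)$ and $g_v=\Lambda_v^*-\Lambda_v(p_v)\ge0$.

LEMMA 2 *We have $\mathbb E\,P(Y)\le8n\eta$. Given batches 1 and 2, every cell $v$ satisfies*
$$\mathbb E\,g_v\le k\theta_v\eta,\qquad \mathbb E\big[P(v)D(p_v\|a_v)\big]=\mathbb E\big[P(v)D(p_v\|\hat p_v)\big]\le22k\theta_v^2\eta.$$

LEMMA 3 $\mathbb E|\hat T|=O(n)$.

Lemmas 1–3 are proved in Appendix B. We now turn to the main step, which bounds the cost of stopping $\hat T$ above the leaves of the core. Consider the *ideal predictor*
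$$A^*_s=\sum_v\omega_s(v)\,p_v.$$
For a cell $v$ and $x\in v$, define $H_v(\cdot|x)=p_v$ if $v$ is a leaf of $\mathcal T$. Otherwise let $u$ be the child of $v$ containing $x$, and define
$$H_v(\cdot|x)=(1-\beta)p_v+\beta H_u(\cdot|x),\qquad \Delta_v(x,\sigma)=\ln\frac{H_u(\sigma|x)}{H_v(\sigma|x)}.$$
Set $\Delta_v=0$ for $x\notin v$. If $c$ is the leaf of $\hat T$ containing the context $x$, then $A^*_x=H_c(\cdot|x)$. The functions $\Delta_v$ depend on the sample only through batches 1 and 2.

LEMMA 4 *For every internal cell $v$,* $\;P\Delta_v^2\le(2+\ln(1/\beta))\,P\Delta_v$.

**Proof:** We first show that every cell $u$ and every symbol $\sigma$ satisfy
$$\sum_{x\in u}\frac{P(x,\sigma)}{H_u(\sigma|x)}\le P(u).\tag{9}$$
This is immediate if $H_u$ is replaced by $p_u$, so it holds at the leaves. At an internal cell, convexity gives $1/H_u\le(1-\beta)/p_u+\beta/H_{u'}$, where $u'$ is the child containing $x$. Hence (9) follows by induction.

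Applying (9) to the children $u$ of $v$, we get
$$P(\mathbf 1_ve^{-\Delta_v})=\beta P(v)+(1-\beta)\sum_\sigma p_v(\sigma)\sum_u\sum_{x\in u}\frac{P(x,\sigma)}{H_u(\sigma|x)}\le P(v).$$
Therefore $P\Delta_v\ge P\phi(\Delta_v)$. Since $\Delta_v\le\ln(1/\beta)$, the claim follows from (3). ■

LEMMA 5 $\mathbb E\,\mathcal R_L(A^*)=O\big(n(k+\ln(1/\beta))\eta\big)$.

**Proof:** Let $F(x,\sigma)=\ln\big(p_{h(x)}(\sigma)/A_x^*(\sigma)\big)$. By (6),
$$\mathcal R_L(A^*)\le P(Y)\ln k+PF,$$
so by Lemma 2 it suffices to bound $\mathbb E\,PF$.

*From the true loss to the empirical loss.* On a leaf $h$ of the core we have $H_h=p_h$, because all cells inside $h$ have the same next symbol distribution. Let $U$ be the set of leaves of $\hat T$ that are internal cells of the core. Outside the cells of $U$ we have $F=0$. On $c\in U$, the sum of the $\Delta_v$ along the path from $c$ to the parent of $h(x)$ telescopes to $F$. Thus
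$$F=\sum_{v\in V}\Delta_v,$$
where $V$ is the set of internal cells of the core that are not internal in $\hat T$. It follows that
$$PF\le2\tilde P_5F+\sum_{v\text{ internal in }\mathcal C}\big(P\Delta_v-2\tilde P_5\Delta_v\big)_+.\tag{10}$$
The last sum does not involve $\hat T$. If $P\Delta_v=0$, then $\Delta_v=0$ by Lemma 4. Otherwise put $X=P\Delta_v-\tilde P_5\Delta_v$. The term of $v$ equals $(2X-P\Delta_v)_+$, which is at most $X^2/P\Delta_v$. By (7) and Lemma 4, its expectation given batches 1 and 2 is at most $(2+\ln(1/\beta))\theta_v\eta$. By (8), the sum in (10) has expectation at most $9n(2+\ln(1/\beta))\eta$.

*The empirical loss.* We claim that every $v\in\mathcal C$ satisfies
$$\tilde P_5(\mathbf 1_v\ln H_v)\ge\Lambda_v^*-\sum_{u\in\mathcal C,\;u\subseteq v}g_u.\tag{11}$$
At a leaf of the core this is an equality. At an internal cell, concavity of the logarithm bounds the left side from below by
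$$(1-\beta)(\Lambda_v^*-g_v)+\beta\sum_{u\text{ child of }v}\tilde P_5(\mathbf 1_u\ln H_u).$$
The children satisfy $\sum_u\Lambda_u^*\ge\Lambda_v^*$, so (11) follows by induction.

Now let $c\in U$. Attaching to $\hat T$ the part of the core below $c$ cannot improve the objective in Step 3. Hence, with $h$ ranging over leaves of the core,
$$\Lambda_c^*\ge\Lambda_c(a_c)\ge\sum_{h\subseteq c}\Lambda_h(a_h)-k\eta\,|\{u\in\mathcal C:u\subseteq c\}|.$$
We substitute this and (11) into
$$\tilde P_5F=\sum_{c\in U}\Big(\sum_{h\subseteq c}\Lambda_h(p_h)-\tilde P_5(\mathbf 1_c\ln H_c)\Big).$$
Using $\Lambda_h(p_h)\le\Lambda_h^*$, and extending sums of nonnegative terms to the whole core, we obtain
$$\tilde P_5F\le\sum_h\big(\Lambda_h^*-\Lambda_h(a_h)\big)+\sum_{u\in\mathcal C}g_u+7nk\eta.$$
Batch 5 is independent of $a_h$. Hence, given batches 1 and 2, the difference $\Lambda_h^*-\Lambda_h(a_h)$ has the same expectation as $g_h+P(h)D(p_h\|a_h)$. Lemma 2 and (8) now give $\mathbb E\,\tilde P_5F\le O(nk\eta)$. Together with (10), this proves the lemma. ■

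The next lemma passes to the estimated distributions, and to all history lengths at once.

LEMMA 6 *There are numbers $\rho_v\in[0,1]$, determined by batches 1–5, such that $\sum_v\rho_v\le2(|\hat T|+7n)$ and*
$$\mathcal R(A)\le2\mathcal R_L(A^*)+2P(Y)+8\sum_v\rho_vP(v)D(p_v\|\hat p_v).$$

We say that a run *fails* if the predictor it returns has risk greater than $\epsilon/4$. The last lemma deals with the dependence between pieces of a single string.

LEMMA 7 *Suppose that $m$ is as in Lemma 1, that $C_1$ is large enough, and that a run on independent batches fails with probability at most $2^{-10}$. Then for either kind of sample, with probability at least $1-\delta$ at most $r/4$ runs fail.*

Lemmas 6 and 7 are proved in Appendix B.

**Proof of Theorem 2:** When $C$ is large compared with $C_1$, the batches are as long as Lemma 1 requires. Consider a run on independent batches. In Lemma 6, take the expectation over batches 6 and 7 first. By Lemma 2 and (8), the last sum has conditional expectation at most $22k\eta(\sum_v\rho_v+2n)$. Lemmas 2, 3 and 5 then give
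$$\mathbb E\,\mathcal R(A)=O\big(n(k+\ln(1/\beta))\eta\big)=O(\epsilon/C_1).$$
By Markov's inequality, the run fails with probability at most $2^{-10}$ if $C_1$ is large.

In the compact version, the walk stops at the smallest cell of $\hat T$ containing $[s]$ with probability at least $1-\beta$. So $A_s\le(1+k\beta)A'_s$ in every coordinate, and $\mathcal R(A')\le\mathcal R(A)+\epsilon/8$. Markov's inequality for $\mathcal R(A)$ and for $|\hat T|$ again bounds the failure probability by $2^{-10}$.

By Lemma 7 we may assume that at most $r/4$ runs fail. Let $A^1,\dots,A^r$ be the returned predictors. Fix $s$ and $\sigma$, and let $y$ be the median of the values $A_s^i(\sigma)$. Since $d(p,\cdot)$ increases away from $p$, at least $r/2$ runs satisfy $d(p_s(\sigma),A^i_s(\sigma))\ge d(p_s(\sigma),y)$. At least $r/4$ of these did not fail. Hence
$$d(p_s(\sigma),y)\le\frac4r\sum_{i\text{ not failed}}d\big(p_s(\sigma),A_s^i(\sigma)\big).$$
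Sum over $\sigma$, and average over $s\in\Sigma^j$. By (2), normalizing the medians can only decrease the left side. The final predictor therefore has risk at most $\epsilon$.

Apply part 3 of Theorem 1 to $\mathcal T$, or to $\hat T$ in the compact version. It shows that each $A^i$ is computed by a PST with $O(kLm)$ nodes, or $O(kLn)$ nodes, respectively. The final predictor is computed by a PST on the union of these $r$ trees. The running time is dominated by computing $k$ medians of $r$ numbers at each of $O(rkLm)$ nodes. ■

## 7. Lower Bounds

THEOREM 3 *There are absolute constants $c,C>0$ for which the following hold. Consider a learner that outputs an $\epsilon$-good hypothesis with probability at least $1/2$ on every target in the stated class.*

1. *Let $n=k^L$, $nk\ge300$ and $\epsilon\le1/(600L)$. For the $L$-PSAs with $n$ states, it needs at least $c\,nk/\epsilon$ independent strings of length $L+1$.*
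2. *Let $\epsilon\le10^{-6}$, and let $n,t,L$ be integers, each at least $C\ln(n/\epsilon)$. For the $L$-PSAs with at most $n$ states and $t_M\le t$, it needs a single string of length at least*
$$\frac{c\,nt}{\epsilon\ln(n/\epsilon)}.$$

Neither proof restricts the running time or the form of the hypothesis. Theorem 2 and part 2 together give the order $nt/(\epsilon\log n)$ in the range stated in Section 1.

### 7.1. Independent Strings

We use a standard packing argument. Divide $\Sigma$ into pairs, with possibly one symbol left over. Let $\chi$ equal $+1$ and $-1$ on the two members of each pair, and 0 on the leftover symbol. Choose a sign $\psi$ for each triple consisting of a pair, a string $y\in\Sigma^{L-1}$, and a pair. There are $S=k^{L-1}\lfloor k/2\rfloor^2\ge nk/9$ signs. With $\xi^2=150\epsilon$, take $Q=\Sigma^L$ and
$$\gamma(ay,\sigma)=\frac{1+\xi\,\psi\,\chi(a)\chi(\sigma)}k,$$
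where $\psi$ is the sign of the triple determined by $a$, $y$ and $\sigma$. The chain is doubly stochastic, so $\pi$ is uniform. By (1), each sample string has divergence at most $\xi^2$ from the uniform distribution.

By the Gilbert–Varshamov bound, there are at least $e^{S/8}$ sign vectors at pairwise Hamming distance at least $S/4$. Take two of them, and let $P_1,P_2$ be their distributions on $\Sigma^{2L}$. Run the chain whose transition probabilities are the averages of the two. It is also doubly stochastic. Let $X$ count, among its last $L$ transitions, those on which the two sign vectors disagree. Each sign governs four transitions, so $\mathbb EX\ge L/9$. Since $\xi^2L\le1$,
$$\sum_{w\in\Sigma^{2L}}\sqrt{P_1(w)P_2(w)}=\mathbb E(1-\xi^2)^{X/2}\le1-\frac{\xi^2L}{36}.$$
Thus $\|\sqrt{P_1}-\sqrt{P_2}\|_2^2\ge\xi^2L/18>8L\epsilon$.

The squared Hellinger distance is at most the KL-divergence. A hypothesis that is $\epsilon$-good for both targets would therefore give $\|\sqrt{P_1}-\sqrt{P_2}\|_2^2\le8L\epsilon$. So a good hypothesis identifies the target. For a sample of $N$ strings, Fano's inequality gives $N\xi^2+\ln2\ge S/16$, which proves part 1. ■

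### 7.2. A Single String

The target is usually idle. Occasionally it repeats one of $K$ secret words for a time of order $t$. A word that is absent from the sample cannot be guessed. Only two symbols, 0 and 1, are used.

*The construction.* Put
$$j=\lceil2\log_2(n/\epsilon)\rceil,\quad J=2j+5,\quad K=\Big\lfloor\frac{n-1}{12J}\Big\rfloor,\quad u=\frac t{100},\quad\alpha=\frac{100\epsilon}u.$$
For large $C$ we have $K\ge40$, $u>J$ and $L\ge2J$. For $w\in\{0,1\}^j$, define the *codeword*
$$11\,0w_1\,0w_2\cdots0w_j\,010,$$
of length $J$. It contains 11 only at its beginning and it ends in 0, so occurrences of codewords cannot overlap. Choose codewords $c_1,\dots,c_K$ independently and uniformly.

When idle, the source emits 0 with probability $1-\alpha$. With probability $\alpha$ it begins an *excursion*. It picks $i\le K$ uniformly, emits a positive, geometrically distributed number of copies of $c_i$ with mean $u/J$, emits $2J-1$ zeros, and becomes idle again.

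*The source is a PSA.* It is idle exactly when the last $2J$ symbols are zeros. If an occurrence of 11 begins among the last $J$ symbols, it locates the start of the current copy. Otherwise a final 1 is the first symbol of a copy, and a final 0 means that no copy is in progress. The $J$ symbols before the current copy are either zeros or the preceding copy. Hence the last $2J$ symbols determine the conditional distribution of the next symbol given the whole past.

Take as states the words of length $2J$ that occur. Each is a factor of $0^{2J}c_i^{\,a}0^{2J}$ for some $i$ and some $a\le3$. So there are at most $1+(3+4+5)JK\le n$ states. The graph is strongly connected, and the idle state has a loop.

*Its relaxation time.* From any state, the expected time to become idle is at most $u+2J\le3u$. The source therefore becomes idle within $t$ steps with probability at least $0.97$. It leaves again before time $t$ with probability at most $\alpha t\le0.01$. So every row of $R^t$, and hence also $\pi$, gives the idle state mass at least $0.96$. By (5), $t_M\le t$.

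*The loss.* The stationary probability that a symbol belongs to a codeword is at least $u/(1/\alpha+3u)\ge99\epsilon$. This probability is divided equally among the $K$ indices.

Suppose the sample has length at most $K/(40\alpha)$. The expected number of excursions that it meets is at most $1+K/40\le K/20$. So with probability at least $0.9$, at least half of the indices are unused. The times, indices and lengths of the excursions are independent of the codewords. Condition on them, on the used codewords, and on the learner's coins. The hypothesis then defines a fixed distribution $\hat P$ on $\Sigma^{2J}$, while the unused codewords are still uniform.

Let $E$ be the set of strings of length $2J$ that contain $c_i$ for some unused index $i$. If the $J$th symbol belongs to a copy, then that copy lies within the first $2J$ symbols. Hence $P_M^{2J}(E)\ge49\epsilon$. On the other hand, a string of length $2J$ contains at most two codewords, so $\mathbb E\,\hat P(E)\le2K2^{-j}$. With probability at least $0.9$ we thus have $\hat P(E)\le20K2^{-j}$. In that case, by (2),
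$$D(P_M^{2J}\|\hat P)\ge d\big(P_M^{2J}(E),\hat P(E)\big)\ge49\epsilon\ln\frac{49\epsilon\,2^j}{20eK}\ge49\epsilon\cdot\frac j2\ln2>2J\epsilon.$$
Here we used $K\le n/12$, $2^{j/2}\ge n/\epsilon$ and $J\le3j$.

The learner therefore fails with probability at least $0.8$ on average over the codewords, and hence for some choice of them. Finally, $K/(40\alpha)=\Omega(nt/(\epsilon\ln(n/\epsilon)))$, which proves part 2. ■

## Appendix A. Proof of Theorem 1

*Part 1.* The core is obtained from $\mathcal T$ by deleting the descendants of the disjoint cells $[u_q]$, so it is a pruning. Every member of $Z$ lies in some $[u_q]$. The other leaves of the core are therefore remainders, and they partition $Y$.

Without its remainders, the core is a tree with at most $n$ leaves. At most $n-1$ of its internal cells have a branching label, and these have at most $2n-2$ children in that tree. Every other internal cell is the root or one of these children. So there are fewer than $3n$ internal cells, fewer than $3n$ remainders, and at most $n$ other leaves.

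In (6), a leaf $[u_q]$ contributes zero. A remainder $h$ contributes at most $P(h)$ times the entropy of $p_h$, which is at most $P(h)\ln k$.

*Part 2.* Let $u$ be the longest marked suffix of $s$. Suppose first that $s$ is not seen. A longer marked string with suffix $u$ is then neither a suffix nor an extension of $s$. So $[s]$ lies in the remainder of $u$, and $\kappa(s)$ is a leaf.

If $s$ is marked, then $\kappa(s)=[s]$. If $s$ is seen but not marked, then $u$ is not branching, since otherwise its son on the way to $s$ would be marked. So $s$ lies on the unbranched path from $u$ to the next marked string $u'$. Then $[u']\subsetneq[s]\subsetneq[u]=\kappa(s)$, and the remainder of $u$ is $[u]\setminus[u']$. The strings whose smallest cell is $[u]$ all lie on this path, so their lengths differ.

*Part 3.* The count in part 1, with the members of $Z$ as leaves, gives $|\mathcal T|\le7|Z|$. Given $T$, take all suffixes of its labels. At most $L|T|$ of these have a son in the set. Adding their missing sons yields a suffix tree of the stated size.

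A leaf $s$ that was not added is such that $[s]$ is a leaf of $T$. Now let $s$ be an added son, and let $u$ be its longest marked proper suffix. Then $[u]$ is internal in $T$, so all its children belong to $T$. If $s$ were seen, it would be a suffix of the label of one of these children, and would not have been missing. Thus $s$ is not seen, and $[s]$ lies in the remainder of $u$, which is a leaf of $T$. ■

## Appendix B. Proofs of Technical Lemmas

**Proof of Lemma 1:** In both cases $m\eta\ge1$ and the first condition of the definition holds. For independent examples, (7) holds with $\theta\equiv1$.

For consecutive examples, call $s$ *crowded* if two occurrences of $s$ can end at a distance $i$ with $1\le i<\ell$. Such an $s$ is a suffix of a string of period $i$. It is determined by its length and a word of length $i$, so there are at most $(L+1)k^\ell$ crowded strings. There are none if $\ell=1$. Let $\theta(s)=\ell$ for crowded strings, and $\theta(s)=1$ otherwise. If $\ell\ge2$, then
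$$\sum_s(\theta(s)^2-1)\le(L+1)\ell^2k^\ell\le(L+1)k^{3\ell}\le n.$$

Let $f$ vanish outside $[s]$. Divide the batch into groups of $b=t_M+L$ consecutive examples, the last group possibly shorter. Let $S_a$ be the sum of $f$ over group $a$. This sum has at most $\theta(s)\lceil b/\ell\rceil$ nonzero terms. By the Cauchy–Schwarz inequality,
$$\sum_a\mathbb ES_a^2\le\theta(s)\lceil b/\ell\rceil\,m\,Pf^2.$$
For $i\ge2$, the symbols used by groups $a$ and $a+i$ are separated by $(i-1)b-L\ge(i-1)t_M$ symbols. By (4), the correlation of $S_a$ and $S_{a+i}$ is at most $2^{-(i-1)}$. This bound is trivial for $i=1$. Hence $\operatorname{Var}(\sum_aS_a)\le5\sum_a\mathbb ES_a^2$. Dividing by $m^2$ gives (7). ■

**Proof of Lemma 2:** *The set $Y$.* Order the contexts lexicographically, reading from right to left. Every $[s]$ is then an interval. So a context in $Y\cap[q]$ either precedes all of $Z\cap[q]$ or follows all of it.

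Let $G$ be the probability of the part of $[q]$ that precedes all of $Z\cap[q]$. If $G\ge y>0$, then $Z$ misses the shortest initial segment of $[q]$ with probability at least $y$. By (7) and Chebyshev's inequality, one batch misses this segment with probability at most $\theta(q)\eta/y$. Since $Z$ comes from two independent batches,
$$\mathbb EG\le\int_0^\infty\min\{1,(\theta(q)\eta/y)^2\}\,dy=2\theta(q)\eta.$$
The other end of $[q]$ is symmetric, and $\sum_q\theta(q)\le2n$. Thus $\mathbb E\,P(Y)\le8n\eta$.

*The quantity $g_v$.* By (2) and (1),
$$g_v\le\sum_\sigma d\big(\tilde P_5(v,\sigma),P(v,\sigma)\big)\le\sum_\sigma\frac{(\tilde P_5(v,\sigma)-P(v,\sigma))^2}{P(v,\sigma)}.$$
By (7), each term has expectation at most $\theta_v\eta$.

*The estimates.* Fix $\sigma$. Let $\mu=P(v,\sigma)$, let $\nu$ be the average of the two batch frequencies, and let $y=\nu+\eta$. By (2), it suffices to show that $\mathbb E\,d(\mu,y)\le22\theta_v^2\eta$. This is clear if $\mu=0$.

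When $y\ge\mu/4$, (1) gives $d(\mu,y)\le8(\mu-\nu)^2/\mu+2\eta$. The right side has expectation at most $4\theta_v\eta+2\eta$.

When $y<\mu/4$, both frequencies are below $\mu/2$. This event has probability at most $(4\theta_v\eta/\mu)^2$, and on it $d(\mu,y)\le\mu^2/\eta$. It contributes at most $16\theta_v^2\eta$. ■

**Proof of Lemma 3:** Condition on batches 1–4. Let $\Lambda_0$ be the average of $\ln p_x(\sigma)$ over batch 5. For a fixed pruning $T$, the quantity $\exp(m(\Lambda(T)-\Lambda_0))$ is a product of conditional likelihood ratios, so its expectation is at most 1.

We also have $\sum_T2^{-|T|}\le1$. Indeed, if a pruning is grown by tossing a fair coin at each internal cell of $\mathcal T$ that is reached, then $T$ is obtained with probability at least $2^{-|T|}$. By Jensen's inequality,
$$\mathbb E\big[m(\Lambda(\hat T)-\Lambda_0)-|\hat T|\ln2\big]\le\ln\sum_T2^{-|T|}\le0.$$

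The choice of $\hat T$ gives $\Lambda(\hat T)-k\eta|\hat T|\ge\Lambda(\mathcal C)-7nk\eta$. Moreover $(\ln2)/m\le k\eta/2$. Combining these facts with (6), we get
$$\frac{k\eta}2\,\mathbb E|\hat T|\le7nk\eta+\mathbb E[\Lambda_0-\Lambda(\mathcal C)]\le7nk\eta+P(Y)\ln k+\sum_hP(h)D(p_h\|a_h),$$
where $h$ ranges over the leaves of the core. By Lemma 2 and (8), the average of the right side over batches 1–4 is $O(nk\eta)$. ■

**Proof of Lemma 6:** Let $W_v=\beta^i$, where $i$ is the number of proper ancestors of $v$ that are not internal in $\hat T$. Whenever $[s]\subseteq v$, this is the probability that the walk for $s$ reaches $v$. Fix a length $j\le L$.

*Short histories.* Let $|s|=j$ and $\kappa=\kappa(s)$. Let $\bar A_s$ be the conditional mean of $A_x^*$ given $x\in[s]$. The walks for $s$ and for $x\in[s]$ agree until they reach $\kappa$. There the first walk uses $p_\kappa$, while the second uses a mixture $B_x$ of the distributions $p_v$ with $x\in v\subseteq\kappa$. By induction from the leaves, the conditional mean of $B_x$ given $x\in\kappa$ is $p_\kappa$.

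If $\kappa$ is a leaf of $\mathcal T$, or lies in some $[u_q]$, then $B_x=p_\kappa$ and $\bar A_s=A_s^*$. Otherwise $\kappa$ is an internal cell of the core, and $\bar A_s\le(P(\kappa)/P(s))A^*_s$ in every coordinate. In that case
$$P(s)D(p_s\|A_s^*)\le P(s)D(p_s\|\bar A_s)+P(\kappa)-P(s).$$
By part 2 of Theorem 1, the sets $\kappa\setminus[s]$ that arise in this way are disjoint subsets of $Y$. By joint convexity, $\sum_sP(s)D(p_s\|\bar A_s)\le\mathcal R_L(A^*)$. Therefore
$$\mathcal R_j(A^*)\le\mathcal R_L(A^*)+P(Y).\tag{B.1}$$

*A comparison inequality.* For $p\ge0$ and $y,y'>0$, we claim that
$$d(p,y')\le2d(p,y)+4(1+p/y)\,d(y,y').\tag{B.2}$$
Put $z=\ln(y/y')$. Then $d(y,y')=y\phi(z)$ and
$$d(p,y')=d(p,y)+d(y,y')+(p-y)z.$$
If $|z|\le1$, then (1) and (3) give
$$(p-y)z\le\frac{(p-y)^2}{2(p+y)}+\frac{(p+y)z^2}2\le d(p,y)+\tfrac32(p+y)\phi(z).$$
If $|z|>1$, then $(p-y)z\le(p+y)|z|\le3(p+y)\phi(z)$. This proves (B.2), which also holds when $p=y=0$.

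Apply (B.2) with $p=p_s(\sigma)$, $y=A_s^*(\sigma)$ and $y'=A_s(\sigma)$. Note that $y=0$ forces $p=0$. By the joint convexity of $d$,
$$D(p_s\|A_s)\le2D(p_s\|A_s^*)+4\sum_{v,\sigma}\omega_s(v)\Big(1+\frac{p_s(\sigma)}{A_s^*(\sigma)}\Big)d\big(p_v(\sigma),\hat p_v(\sigma)\big).\tag{B.3}$$

*The coefficients.* For $v\in\mathcal C$, let $\rho_v=1$. Since $A_s^*\ge\omega_s(v)p_v$, the coefficient of $d$ inside the sum is at most $1+p_s(\sigma)/p_v(\sigma)$. Multiply by $P(s)$ and sum over the strings of length $j$ with $[s]\subseteq v$. The result is at most $2P(v)$.

Any other cell $v$ lies strictly inside some $h=[u_q]$, and we let $\rho_v=W_v/W_h$. If $[s]\subseteq v$, then $A_s^*\ge W_hp_s$, because every cell inside $h$ has distribution $p_s$. The coefficient is thus at most $W_v(1+1/W_h)\le2\rho_v$. Its weighted sum over $s$ is at most $2\rho_vP(v)$.

Averaging (B.3) over $s$ and using (B.1) gives the stated inequality for $\mathcal R_j(A)$. The bound does not depend on $j$.

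Finally, consider a cell outside the pruning $\hat T\cup\mathcal C$. It lies at some distance $i\ge1$ below a leaf of that pruning, and it has $\rho_v=\beta^i$. Below each leaf these weights sum to at most $\sum_{i\ge1}(k\beta)^i\le1$. Hence $\sum_v\rho_v\le2|\hat T\cup\mathcal C|\le2(|\hat T|+7n)$. ■

**Proof of Lemma 7:** It suffices to show that any $i$ specified runs all fail with probability at most $2^{-8i}$. A union bound over sets of runs then bounds the probability of more than $r/4$ failures by $2^r2^{-2r}\le\delta$. For independent strings the claim is immediate.

For a single string, let $g=m+L$ be the length of a gap, and let $\lambda=\|R^g-\Pi\|$. Since $\ell^2\le n$ and $1/\eta\ge C_1n$, we have $g/t_M\ge5C_1\sqrt n$. By (4), $\sqrt n\,\lambda\le2^{-13}$ when $C_1$ is large.

The Hilbert–Schmidt norm on $L^2(\pi)$ is at most $\sqrt n$ times the operator norm. So, by the Cauchy–Schwarz inequality,
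$$\sum_{q,q'}\pi(q)\,|R^g(q,q')-\pi(q')|\le\sqrt n\,\lambda.$$
Replace $R^g$ by $\Pi$ in each of the six inner gaps of a run. This makes its batches independent, and it changes their joint distribution by at most $3\sqrt n\,\lambda$ in total variation. The failure probability $p_0$ of one run is therefore at most $2^{-10}+3\cdot2^{-13}$.

Let $F(q,q')$ be the probability that a run whose first batch starts in state $q$ fails and ends its last batch in state $q'$. The matrix $F$ is nonnegative and is bounded entrywise by a power of $R$, so $\|F\|\le1$. Also $\Pi F\Pi=p_0\Pi$. Including the two outer gaps of the run, we get
$$\|R^gFR^g\|\le p_0+2\lambda\le2^{-8}.$$
The probability that $i$ specified runs all fail is $\langle1,G_1\cdots G_r1\rangle_\pi$, where $G_a=R^gFR^g$ for the specified runs and $G_a=R^{15g}$ for the others. This is at most $2^{-8i}$. ■
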